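# The pooling width of neural network models of exchangeable sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Bloem-Reddy and Teh represented permutation-invariant conditional distributions through the empirical measure of the input. They did the same for equivariant ones whose outputs are conditionally independent. We remove the independence assumption and replace the empirical measure by one real number: the sum of a fixed continuous encoder applied to noisy inputs. The encoder can have any modulus of continuity weaker than Lipschitz. For Lipschitz encoders we find the exact number of pooled coordinates required. With $n$ inputs in $[0,1]^d$, it is $nd$ for invariant outputs, $(n-1)d$ for conditionally independent equivariant outputs, and $(n-1)(d+1)$ for general equivariant outputs. We also show that stochastic ReLU networks with one pooled coordinate are universal approximators, whereas deterministic ones need at least $(n-1)d$.

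---

In a network built on sum pooling, the elements of a sequence $\mathbf X_n=(X_1,\dots,X_n)$ interact only through a pooled vector. We call its dimension the *width*. Our subject is the following question.

> *What width does a stochastic network need in order to represent every permutation-symmetric conditional distribution?*

Bloem-Reddy and Teh [4, Theorems 3 and 4] pool the whole empirical measure $\mathbb M_{\mathbf X_n}=\sum_i\delta_{X_i}$. For exchangeable input, they write an invariant output as $f(\eta,\mathbb M_{\mathbf X_n})$, where $\eta$ is independent noise. They write an equivariant output as $Y_i=g(\eta_i,X_i,\mathbb M_{\mathbf X_n})$, provided that the $Y_i$ are conditionally independent. That hypothesis, retained for sequences in [5], excludes outputs as simple as a random ranking. Lawrence et al. [13] showed that noise injection yields every equivariant conditional distribution. Their representation uses an unrestricted equivariant function and gives no bound on width.

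Bounds on width are known for the deterministic networks of Zaheer et al. [17], with continuous encoders and decoders. For scalar inputs, width $n$ is necessary and sufficient for universality [16]. For inputs in $[0,1]^d$, widths $2nd+1$ [7] and $2nd$ [15] suffice, and Syed, Nambiar and Siegel [14] recently proved that $(n-1)d$ is necessary, even for approximation. We answer the stochastic question exactly, for every modulus of continuity of the encoder. As in [4], the decoder in an exact representation may be any measurable function.

Section 1 fixes the definitions. Section 2 states the results and discusses their consequences for network design. Appendix A contains the proofs.

## 1 Preliminaries

Inputs lie in a complete separable metric space $(\mathcal X,\rho)$ and outputs in a standard Borel space $\mathcal Y$. Measurable means Borel. The symmetric group $\mathbb S_n$ acts on sequences by permuting their entries.

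**Definition 1.** The conditional distribution $P_{Y|\mathbf X_n}$ is **invariant** if it has a version $\kappa$ with $\kappa(\pi\cdot\mathbf x,B)=\kappa(\mathbf x,B)$ for all $\pi,\mathbf x,B$. For $\mathbf Y_n\in\mathcal Y^n$, the conditional distribution $P_{\mathbf Y_n|\mathbf X_n}$ is **equivariant** if it has a version with $\kappa(\pi\cdot\mathbf x,\pi\cdot B)=\kappa(\mathbf x,B)$ for all $\pi,\mathbf x,B$.

For exchangeable $\mathbf X_n$, averaging a version over $\mathbb S_n$ shows that this agrees with the almost sure definitions of [4]. Our representations do not otherwise need exchangeability.

The *shared noise* $\eta$ and the *private noises* $\eta_1,\dots,\eta_n$ are i.i.d. uniform on $[0,1]$ and independent of $\mathbf X_n$. They may be defined on an extension of the probability space.

**Definition 2.** A **pooled representation of width $m$** consists of a measurable encoder $\phi:[0,1]^2\times\mathcal X\to\mathbb R^m$ and a measurable decoder $f$ or $g$ such that

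$$
Y\overset{\rm a.s.}=f(\eta,S)\quad\text{or}\quad Y_i\overset{\rm a.s.}=g(\eta,\eta_i,X_i,S)\ \ (i\in[n]),\qquad S=\sum_{j=1}^n\phi(\eta,\eta_j,X_j).\tag{1}
$$

The encoder is **input-Lipschitz** if $\phi(u,v,\cdot)$ is Lipschitz for every $(u,v)$. It is **jointly Lipschitz** if $\phi(u,\cdot,\cdot)$ is Lipschitz for every $u$.

Since the private noises are exchangeable, (1) always gives an invariant or an equivariant conditional distribution, respectively.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. The ratio $\omega(t)/t$ is nonincreasing. If it is bounded, functions with modulus $\omega$ are Lipschitz. Otherwise it tends to infinity as $t\downarrow0$, and we call $\omega$ *non-Lipschitz*. Examples are $t^\alpha$ for $0<\alpha<1$, and $t\log(1+1/t)$.

## 2 Main results

The first result says that width one suffices for every non-Lipschitz modulus.

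**Theorem 3 (Scalar representation).** *Let $\omega$ be a non-Lipschitz modulus. There is a bounded function $\phi:[0,1]\times\mathcal X\to\mathbb R$ with*

$$
|\phi(u,x)-\phi(u',x')|\le\omega\big(|u-u'|+\rho(x,x')\big)\tag{2}
$$

*such that the following hold for every $n$, every $\mathcal Y$ and every distribution of $\mathbf X_n$.*

*(i) $P_{Y|\mathbf X_n}$ is invariant if and only if, for some measurable $f:\mathbb R\to\mathcal Y$,*

$$
Y\overset{\rm a.s.}=f\Big(\sum_{j=1}^n\phi(\eta,X_j)\Big).
$$

*(ii) $P_{\mathbf Y_n|\mathbf X_n}$ is equivariant if and only if, for some measurable $g:\mathbb R^2\to\mathcal Y$ and all $i\in[n]$,*

$$
Y_i\overset{\rm a.s.}=g\Big(Z_i,\sum_{j=1}^nZ_j\Big),\qquad Z_j=\phi(\eta_j,X_j).
$$

The sum in (i) equals $\int\phi(\eta,\cdot)\,d\mathbb M_{\mathbf X_n}$, so (i) contains Theorem 3 of [4]. Part (ii) uses the same noise as Theorem 4 of [4], and it needs no conditional independence. The closest antecedent of the encoder is due to Izzo [9], who constructed continuous real functions that are injective off a null set of a given measure. Here the sums must be injective, the modulus is prescribed, and one encoder must serve all input distributions.

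The second result covers the remaining moduli. In particular, it shows that the hypothesis on $\omega$ cannot be dropped.

**Theorem 4 (Optimal Lipschitz width).** *Let $\mathcal X=[0,1]^d$, with $d\ge1$ and $n\ge2$. The least width at which every distribution of a given class has a pooled representation is as follows.*

| Class of conditional distributions | Input-Lipschitz encoder | Jointly Lipschitz encoder |
|---|:-:|:-:|
| Invariant | $nd$ | $nd$ |
| Equivariant, with conditionally independent outputs | $(n-1)d$ | $(n-1)d$ |
| Equivariant | $(n-1)d+1$ | $(n-1)(d+1)$ |

*Each entry is attained by a single encoder for the whole class. In the last column this encoder is a polynomial, and the bottom entry of that column is attained without shared noise.*

*Conversely, each class contains one distribution, with exchangeable input, real-valued outputs and a weakly continuous kernel, for which neither entry of its row can be lowered.*

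The lower bounds therefore allow the encoder to be tailored to the target. They also hold if the private noise has a positive density on a connected open subset of some $\mathbb R^k$, with "Lipschitz" weakened to "locally Lipschitz". This covers Gaussian noise of any dimension. They cannot follow from the topological arguments used in [14, 16], because Theorem 3 shows that continuous encoders evade them.

The last result concerns finite networks. Write $W_1$ for the Wasserstein distance associated with the maximum norm.

**Proposition 5 (ReLU networks of pooling width one).** *Let $\mathcal X=[0,1]^d$ and $\mathcal Y=[0,1]^k$, and let $\kappa$ be a weakly continuous equivariant kernel. For every $\varepsilon>0$ there are ReLU networks $\phi:\mathbb R^{1+d}\to\mathbb R$ and $g:\mathbb R^2\to\mathcal Y$ such that, with $Z_j=\phi(\eta_j,x_j)$,*

$$
\sup_{\mathbf x\in\mathcal X^n}W_1\Big(\operatorname{Law}\big((g(Z_i,{\textstyle\sum_j}Z_j))_{i\in[n]}\big),\ \kappa(\mathbf x,\cdot)\Big)\le\varepsilon .
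$$

*For invariant $\kappa$, the same holds with an output $f(\sum_jZ_j)$, where $f$ is a ReLU network.*

Taking point masses for $\kappa$, we see that every continuous invariant function can be approximated at width one, with small expected error at every input. Without noise this requires width at least $(n-1)d$ [14]. The two facts are compatible because the noise values on which the network fails depend on the input. Randomization has been used before to increase the expressive power of invariant models [1, 6]; the point here is the width.

### 2.1 How to choose the pooling width

If a small error in distribution is acceptable, noise injected before the sum removes any lower bound on width. Our construction pays for this with large weights and high numerical precision, and we make no claim that it is efficient.

For exact representation with a jointly Lipschitz encoder, the conditional independence hypothesis of [4] saves exactly $n-1$ coordinates. Without that hypothesis, the distribution of the noise also matters. The encoder of width $(n-1)d+1$ constructed in Appendix A.5 is a polynomial in the input and in a singularly distributed private noise. Gaussian or uniform private noise requires $n-2$ more coordinates.

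The lower bounds in the first two rows hold for any statistic $S\in\mathbb R^m$ that is Lipschitz in the input. They therefore bound the total width of all pooled vectors in a Lipschitz network of any depth. We do not determine whether depth can lower the entries in the third row.

## A Proofs of the main results

### A.1 Noise outsourcing and decoding

We use three standard facts about standard Borel spaces.

- Every probability kernel $\kappa$ has a measurable *sampler* $h$, meaning that $h(\eta,s)\sim\kappa(s,\cdot)$ for all $s$ [11, Lemma 3.22].
- If $(X,Y)\overset d=(X,H(\xi,X))$ with $\xi$ independent of $X$, then $Y=H(\xi',X)$ a.s. for a copy $\xi'$ of $\xi$, independent of $X$, on an extended probability space [11, Theorem 6.10]. It is therefore enough to construct representations in distribution.
- A measurable map that is injective on a measurable set $A$ has measurable image of $A$, and a measurable inverse on that image [12, Corollary 15.2].

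We identify an empirical measure with the list of its points, sorted in a fixed measurable linear order. By the third fact, a sum that determines the empirical measure on a measurable set does so through a measurable decoder.

Parts (a) and (b) below are the representations of [4]. Part (c) is a concrete instance of noise injection [13].

**Lemma 6 (Sampling from empirical measures).** *Let $\widetilde{\mathbb M}=\sum_j\delta_{(\eta_j,x_j)}$.*

*(a) If $\kappa$ is invariant, there is a measurable $f_0$ with $f_0(\eta,\mathbb M_{\mathbf x})\sim\kappa(\mathbf x,\cdot)$ for all $\mathbf x$.*

*(b) If $\kappa$ is equivariant, there is a measurable $g_0$ with $(g_0(\eta_i,x_i,\mathbb M_{\mathbf x}))_i\sim\kappa(\mathbf x,\cdot)$ whenever $\kappa(\mathbf x,\cdot)$ is a product measure.*

*(c) If $\kappa$ is equivariant, there is a measurable $g_1$ with $(g_1(\eta_i,\widetilde{\mathbb M}))_i\sim\kappa(\mathbf x,\cdot)$ for all $\mathbf x$.*

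*Proof.* For (a), apply a sampler to the sorted input.

For (b), the $i$th marginal of $\kappa(\mathbf x,\cdot)$ is the first marginal of $\kappa(\mathbf x',\cdot)$, where $\mathbf x'$ consists of $x_i$ followed by the other entries in sorted order. Apply a sampler for the first marginal.

For (c), let $h$ be a sampler for $\kappa$. Let $\sigma$ be the a.s. unique permutation with $\eta_{\sigma(1)}<\dots<\eta_{\sigma(n)}$. The variable $\xi=(\max_j\eta_j)^n$ is uniform and independent of $\sigma$. Set

$$
Y_{\sigma(r)}=h_r\big(\xi,(x_{\sigma(1)},\dots,x_{\sigma(n)})\big),\qquad r\in[n].
$$

By equivariance, the law of $\mathbf Y_n$ given $\sigma$ is $\kappa(\mathbf x,\cdot)$. Both arguments of $h$ are measurable functions of $\widetilde{\mathbb M}$, and the rank $\sigma^{-1}(i)$ is a measurable function of $(\eta_i,\widetilde{\mathbb M})$. ∎

### A.2 A scalar encoder with injective sums

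For a positive integer $L$ and $\epsilon\in(0,1)$, the *$(L,\epsilon)$-plateaus* are the intervals $[j/L,(j+1-\epsilon)/L]$, $j\in\mathbb Z$. For every real $c$, the variable $\eta+c$ misses the plateaus with probability $\epsilon$. A *cell* of $[0,2]^k$ is a nonempty intersection of that cube with a product of plateaus. The cells are finitely many disjoint compact sets.

Staircase functions with rationally independent values are familiar from proofs of Kolmogorov's superposition theorem [10]. We combine them with a random shift.

**Proposition 7 (Injective sums).** *For a non-Lipschitz modulus $\omega$, there are a bounded $\phi$ satisfying (2) and a measurable set $G\subset[0,1]\times\mathcal X$ such that:*

*(a) $P[(\eta,x)\in G]=1$ for every $x\in\mathcal X$;*

*(b) the map $\mu\mapsto\int\phi\,d\mu$ is injective on empirical measures of finite sequences in $G$.*

*Proof.* Let $a_2,a_3,\dots$ be dense in $\mathcal X$, and put

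$$
z_1(u,x)=u,\qquad z_j(u,x)=u+\min\{1,\rho(x,a_j)\}\quad(j\ge2).
$$

These functions are 1-Lipschitz, take values in $[0,2]$, and separate points.

Give $[0,2]^k$ the maximum norm, and define

$$
\|F\|_\omega=\|F\|_\infty+\sup_{z\ne z'}\frac{|F(z)-F(z')|}{\omega(|z-z'|)}.
$$

If $\|F\|_\infty\le a$ and $F$ is $K$-Lipschitz, then

$$
\|F\|_\omega\le a+\sup_{t>0}\frac{\min\{2a,Kt\}}{\omega(t)}=a+\frac{2a}{\omega(2a/K)}.\tag{3}
$$

For fixed $K$, this tends to zero with $a$, because $\omega$ is non-Lipschitz.

We construct Lipschitz functions $F_k:[0,2]^k\to\mathbb R$ and numbers $\gamma_k>0$, starting from $F_0=0$. At stage $k$, regard $F_{k-1}$ as a function of $k$ variables, and set

$$
b_k=2^{-k}\min\big(\{1\}\cup\{\gamma_j/(4j):1\le j<k\}\big).
$$

Let $q$ be the continuous function that equals $j/L$ on the $j$th $(L,2^{-k})$-plateau and is affine between plateaus. Apply it coordinatewise. It maps $[0,2]^k$ to itself, is $2^k$-Lipschitz, and moves points by at most $1/L$. Hence $F_{k-1}\circ q-F_{k-1}$ tends uniformly to zero as $L\to\infty$, with bounded Lipschitz constant. By (3), we can choose $L=L_k\ge k$ with

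$$
\|F_{k-1}\circ q-F_{k-1}\|_\omega\le b_k/2.
$$

The function $F_{k-1}\circ q$ is constant on each cell. For each cell, add a small multiple of a Lipschitz function that is one on that cell and zero on the others. We can choose the multiples so that the resulting function $F_k$ has cell values that are linearly independent over $\mathbb Q$, and satisfies $\|F_k-F_{k-1}\|_\omega\le b_k$. Different multisets of at most $k$ cells then have different sums of values. Let $\gamma_k>0$ be the least distance between two such sums.

Put $\phi_k=F_k(z_1,\dots,z_k)$ and $\phi=\lim_k\phi_k$. Since $\sum_kb_k\le1$, the limit exists, is bounded, and satisfies (2). Moreover,

$$
\|\phi-\phi_k\|_\infty\le\gamma_k/(4k).\tag{4}
$$

Let $G_k$ be the set on which $(z_1,\dots,z_k)$ lies in a cell of stage $k$, and let $G=\bigcup_{\ell}\bigcap_{k\ge\ell}G_k$. For every $x$ we have $P[(\eta,x)\notin G_k]\le k2^{-k}$. The Borel–Cantelli lemma gives (a).

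For (b), suppose that $\int\phi\,d\mu=\int\phi\,d\mu'$. Choose $k$ so large that both measures have mass at most $k$, all their atoms lie in $G_k$, and distinct atoms of $\mu+\mu'$ lie in distinct cells. The last requirement can be met because the $z_j$ separate points and $L_k\to\infty$. By (4),

$$
\Big|\int\phi_k\,d\mu-\int\phi_k\,d\mu'\Big|\le\gamma_k/2.
$$

Thus $\mu$ and $\mu'$ give every cell the same mass, and so $\mu=\mu'$. ∎

### A.3 Proof of Theorem 3

The "if" directions were noted after Definition 2. For the converses, take $\phi$ and $G$ from Proposition 7, and fix any $\mathbf x$.

Almost surely, all the points $(\eta,x_j)$ lie in $G$. Then $\sum_j\phi(\eta,x_j)$ determines $\sum_j\delta_{(\eta,x_j)}$ through a measurable map that does not depend on $\mathbf x$. In particular it determines $(\eta,\mathbb M_{\mathbf x})$, and Lemma 6(a) gives (i).

Likewise, almost surely all the points $(\eta_j,x_j)$ lie in $G$. Then $Z_i$ determines $\eta_i$, and $\sum_jZ_j$ determines $\widetilde{\mathbb M}$. Lemma 6(c) gives (ii). ∎

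### A.4 Two obstructions for Lipschitz encoders

We use Rademacher's theorem and the area formula [8, Ch. 3]. The latter has two consequences for a locally Lipschitz map between open subsets of Euclidean spaces of equal dimension. Null sets have null images, and the Jacobian vanishes almost everywhere on the preimage of a null set.

The first obstruction replaces the chain rule when the outer function is only measurable. Its proof uses a divergence-free field tangent to level sets, a device familiar from the study of Lipschitz maps (see, e.g., [2]).

**Proposition 8 (Measurable decoding cannot increase rank).** *Let $U\subset\mathbb R^\ell$ be open, and let $\Phi:U\to\mathbb R^m$ and $F:U\to\mathbb R^k$ be locally Lipschitz. Suppose that $F=h\circ\Phi$ a.e. for a measurable $h$. If $\operatorname{rank}D\Phi\le r$ a.e., then $\operatorname{rank}D(\Phi,F)\le r$ a.e.*

*Proof.* Suppose not. Call a list $f_1,\dots,f_\ell$ *admissible* if:

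- each of its first $r+1$ entries is chosen from the components of $\Phi$ or from those of $F$;
- its other entries are coordinate functions;
- $\det(\nabla f_1,\dots,\nabla f_\ell)\ne0$ on a set of positive measure.

There are finitely many candidate lists. Wherever $D(\Phi,F)$ has rank greater than $r$, one of them has nonzero determinant. So an admissible list exists.

Choose one in which as many as possible of the first $r+1$ entries come from $\Phi$. They cannot all come from $\Phi$, so after reordering we may assume that $f_1$ comes from $F$. Define a locally bounded vector field $b$ by

$$
b\cdot y=\det(y,\nabla f_2,\dots,\nabla f_\ell),\qquad y\in\mathbb R^\ell.
$$

By maximality, replacing $f_1$ with a component $\Phi_a$ gives an inadmissible list. Hence

$$
b\cdot\nabla\Phi_a=0\quad\text{a.e., for every }a.\tag{5}
$$

For compactly supported Lipschitz $w$, we have $\int\det(\nabla w,\nabla f_2,\dots,\nabla f_\ell)=0$. For smooth functions this is Stokes' theorem. The general case follows by mollification, since the gradients converge almost everywhere and are locally uniformly bounded. Taking $w=u\zeta$ gives

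$$
\int u\;b\cdot\nabla\zeta=-\int\zeta\;b\cdot\nabla u\tag{6}
$$

for all locally Lipschitz $u$ and all $\zeta\in C_c^\infty(U)$.

Fix $\zeta$, and let $\nu$ be the image under $\Phi$ of the finite signed measure with density $b\cdot\nabla\zeta$. Apply (6) to $u=\chi\circ\Phi$, with $\chi\in C_c^\infty(\mathbb R^m)$. By (5), $\int\chi\,d\nu=0$. Therefore $\nu=0$.

On the support of $\zeta$, the function $f_1$ agrees a.e. with a bounded measurable function of $\Phi$. It follows that $\int f_1\,b\cdot\nabla\zeta=0$, and then (6) gives $\int\zeta\,b\cdot\nabla f_1=0$. As $\zeta$ was arbitrary, $b\cdot\nabla f_1=0$ a.e. This contradicts admissibility. ∎

The second obstruction describes what is needed to tell identical inputs apart.

**Proposition 9 (Exact tie-breaking).** *Let $\eta_1,\dots,\eta_n$ be i.i.d. with a positive density on a connected open set $\Omega\subset\mathbb R^k$. Let $\gamma:\Omega\to\mathbb R^m$ and $\lambda:\Omega\times\mathbb R^m\to[n]$ be measurable, and put $S=\sum_j\gamma(\eta_j)$. Suppose that $\lambda(\eta_1,S)\ne\lambda(\eta_2,S)$ a.s. Then:*

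*(a) the law of $\gamma(\eta_1)$ has no atoms;*

*(b) if $\gamma$ is locally Lipschitz, then $P[\operatorname{range}D\gamma(\eta_1)\not\subset V]>0$ for every subspace $V$ of dimension at most $n-2$.*

*Proof.* Both parts use the fact that two i.i.d. elements of $[n]$ agree with probability at least $1/n$.

(a) Suppose that $c$ is an atom, and condition on $\gamma(\eta_j)=c$ for all $j$. Then $S=nc$, so the two labels are i.i.d. This is a contradiction.

(b) Suppose not. Take a subspace $V$ of least dimension $e\le n-2$ that a.s. contains the range of $D\gamma(\eta_1)$. Fix $v_0\in\Omega$. Since $\Omega$ is connected, $\gamma-\gamma(v_0)$ takes values in $V$. After adjusting $\lambda$, we may assume that $\gamma(v_0)=0$ and that $\gamma$ maps into $V=\mathbb R^e$. By (a), $e\ge1$.

Reveal $\eta_3,\dots,\eta_n$ in turn. As long as the ranges of the derivatives revealed so far span a proper subspace of $V$, minimality shows that the next one enlarges it with positive probability. Hence $T=\sum_{j\ge3}\gamma(\eta_j)$, as a function of $(\eta_3,\dots,\eta_n)$, has a derivative of rank $e$ on a set of positive measure.

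Some fixed $e\times e$ minor is therefore nonzero on a set of positive measure. By the area formula in the corresponding $e$ variables and Fubini's theorem, the contribution of that set to the law of $T$ is absolutely continuous. So the law of $T$ dominates a measure $p(t)\,dt$ with $p\ge0$ and $\alpha=\int p>0$.

Translation is continuous in $L^1$. Choose an open neighborhood $I$ of $v_0$ such that

$$
\|p(\cdot-\gamma(v)-\gamma(v'))-p\|_1\le\alpha/(2n)\qquad(v,v'\in I).
$$

Condition on $\eta_1,\eta_2\in I$. These variables remain i.i.d. and independent of $T$. The conditional probability that their labels agree is at least

$$
\begin{aligned}
&E\int\mathbf 1\{\lambda(\eta_1,s)=\lambda(\eta_2,s)\}\;p\big(s-\gamma(\eta_1)-\gamma(\eta_2)\big)\,ds\\
&\qquad\ge\int P[\lambda(\eta_1,s)=\lambda(\eta_2,s)]\,p(s)\,ds-\frac{\alpha}{2n}\ \ge\ \frac{\alpha}{2n}>0.
\end{aligned}
$$

This is again a contradiction. ∎

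### A.5 Proof of Theorem 4: upper bounds

We use power sums as in [17], together with a scalar key in the spirit of the identifiers of [15]. For $t\in\mathbb R$ and $w\in\mathbb R^e$, where $e\ge0$, let

$$
\psi_N(t,w)=\big((t^k)_{1\le k\le N},\ (t^kw)_{0\le k<N}\big)\in\mathbb R^{N(e+1)}.
$$

Consider multisets of $N$ pairs $(t_j,w_j)$ in which $t_j=t_l$ implies $w_j=w_l$. On such multisets, $\sum_j\psi_N(t_j,w_j)$ is injective. Indeed, Newton's identities recover the keys with their multiplicities. A Vandermonde system then recovers the sum of the $w_j$ attached to each distinct key.

**Rows one and two.** For $x=(x^1,\dots,x^d)$, put

$$
t_\theta(x)=\sum_{a=1}^d\theta^{a-1}x^a,\qquad\Psi_N(\theta,x)=\psi_N\big(t_\theta(x),(x^2,\dots,x^d)\big)\in\mathbb R^{Nd}.
$$

If $x\ne x'$, then $t_\theta(x)=t_\theta(x')$ for only finitely many $\theta$. So for any $N$ inputs and uniform $\theta$, the pair $(\theta,\sum_j\Psi_N(\theta,x_j))$ a.s. determines their empirical measure.

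For row one, use the encoder $\Psi_n(\eta,x)$ and Lemma 6(a).

For row two, use $\Psi_{n-1}(\eta,x)$. The decoder at $i$ subtracts its own term from $S$, recovers the other $n-1$ inputs, and applies Lemma 6(b).

**Row three, jointly Lipschitz.** Use $\psi_{n-1}(\eta_j,x_j)$, which has width $(n-1)(d+1)$. The keys are a.s. distinct. After subtracting its own term, the decoder at $i$ recovers the other pairs $(\eta_j,x_j)$, and hence $\widetilde{\mathbb M}$. It then applies Lemma 6(c).

**Row three, input-Lipschitz.** Let $N=n-1$. Define $c(1)=0$ and

$$
c(v)=\sum_{k\ge1}n^{-(2^k+\lfloor2^kv\rfloor)},\qquad0\le v<1.
$$

When at most $N$ values $c(v_j)$ with $v_j<1$ are added in base $n$, no carries occur and infinitely many digits are zero. The digit in place $2^k+a$, for $0\le a<2^k$, counts the $v_j$ in $[a2^{-k},(a+1)2^{-k})$. So the sum determines the multiset of the $v_j$.

Let $\Delta$ be the closure of the set of differences of two such sums. Truncating the series after $k$ terms shows that $\Delta$ is covered by $(2^k+1)^{2N}$ intervals of length $O(2^{-2^k})$. For each $r\le N$, the compact set $\Delta^r$ is therefore covered by $J_k$ sets of diameter at most $\delta_k$, where $J_k\delta_k\to0$.

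Use $\eta$ to generate a uniform variable $\theta$ and, independently, a polynomial $p$ on $\mathbb R^d$ of degree at most $N$ with i.i.d. standard normal coefficients. The encoder is

$$
\big(\Psi_N(\theta,x_j),\ c(\eta_j)\,p(x_j)\big)\in\mathbb R^{Nd+1}.
$$

The decoder at $i$ subtracts its own term. From the first $Nd$ coordinates it a.s. recovers the distinct values $y_1,\dots,y_r$ of the other inputs. The last coordinate is then $\langle w,C\rangle$, where

$$
w_a=p(y_a),\qquad C_a=\sum_{j\ne i:\,x_j=y_a}c(\eta_j).
$$

The vector $w$ is a nondegenerate Gaussian, because polynomials of degree at most $N$ interpolate arbitrary values at $y_1,\dots,y_r$. We claim that almost surely

$$
\langle w,e\rangle\ne0\quad\text{for all }e\in\Delta^r\setminus\{0\}.\tag{7}
$$

This follows from a covering argument of the kind used in lossless analog compression [3]. Fix a positive integer $R$. The compact set $K_R=\{e\in\Delta^r:|e|\ge1/R\}$ contains a $\delta_k$-net of at most $J_k$ points. If $|w|\le R$ and $w$ is orthogonal to a point of $K_R$, then $|\langle w,e'\rangle|\le R\delta_k$ for some net point $e'$. The variances of the variables $\langle w,e'\rangle$ are bounded below independently of $k$, so this event has probability $O(J_k\delta_k)$. Letting $k\to\infty$ and taking a union over $R$ proves (7). Compactness of the sets $K_R$ also shows that (7) is a measurable condition on $w$.

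Under (7), $\langle w,C\rangle$ determines $C$, and $C$ determines the noises attached to each $y_a$. The decoder thus recovers $\widetilde{\mathbb M}$ and applies Lemma 6(c). ∎

### A.6 Proof of Theorem 4: lower bounds

We allow private noise with a positive density on a connected open set $\Omega$, and locally Lipschitz encoders. Uniform noise is the case $\Omega=(0,1)$.

**The three distributions.** With probability $1/2$, let the $X_i$ be i.i.d. uniform on $[0,1]^d$. Otherwise, let them all equal one uniform point. This sequence is exchangeable.

Let $\phi_*$ be a nonzero multiple of the encoder of Proposition 7 for $\omega(t)=\sqrt t$, small enough that $W(u,\mathbf x)=\sum_j\phi_*(u,x_j)$ satisfies $|W|<1/2$. Take uniform variables $\xi,\xi_1,\dots,\xi_n$ and a uniform permutation $(R_1,\dots,R_n)$ of $[n]$, independent of each other and of $\mathbf X_n$. For the three rows, define respectively

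$$
Y=W(\xi,\mathbf X_n),\qquad Y_i=W(\xi_i,\mathbf X_n),\qquad Y_i=R_i+W(\xi,\mathbf X_n).
$$

Each kernel belongs to the required class, and is weakly continuous because $W$ is continuous. In the third case, rounding $Y_i$ gives $R_i$. In all three cases, Proposition 7 shows that $\mathbb M_{\mathbf X_n}$ is a.s. a measurable function of any one output.

Suppose that one of these distributions has a pooled representation of width $m$. Put $N=n$ in row one and $N=n-1$ otherwise. Let $U\subset\mathbb R^{Nd}$ be a product of $N$ disjoint open cubes in $(0,1)^d$. On $U$, the empirical measure determines the ordered sequence.

**The bound $m\ge Nd$.** By Fubini's theorem, we can fix all the noises, and also $x_n$ when $N=n-1$, so that almost every $(x_1,\dots,x_N)\in U$ is recovered by a measurable function of $S$. Apply Proposition 8 with $F$ the identity and $r=Nd-1$. It shows that the derivative of $S$ on $U$ has rank $Nd$ on a set of positive measure. Hence $m\ge Nd$.

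This settles rows one and two. The argument has not used the fact that $S$ is a sum.

**Preparation for row three.** Write $\mathbf v=(v_1,\dots,v_N)$ and $\mathbf x=(x_1,\dots,x_N)$. Apply Fubini's theorem to both components of the input distribution. We can fix a value of the shared noise, and drop it from the notation, so that the following two statements hold.

**(A)** For the map $\Phi(\mathbf v,\mathbf x)=\sum_{j\le N}\phi(v_j,x_j)$, there is a measurable $h$ with $h(\Phi(\mathbf v,\mathbf x))=\mathbf x$ for almost every $(\mathbf v,\mathbf x)\in\Omega^N\times U$.

**(B)** For almost every $a\in[0,1]^d$, the map $\gamma=\phi(\cdot,a)$ satisfies the hypothesis of Proposition 9.

For (A), fix also a suitable value of $(\eta_n,x_n)$ and decode the input from $Y_n$. For (B), consider the input $(a,\dots,a)$, and let $\lambda(v,s)$ be the element of $[n]$ nearest to $g(v,a,s)$, taking the smaller one in a tie.

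**Row three, jointly Lipschitz.** Apply Proposition 8 on $\Omega^N\times U$, with $F(\mathbf v,\mathbf x)=\mathbf x$ and $r=m$. By (A), almost everywhere,

$$
m\ge\operatorname{rank}\begin{pmatrix}D_{\mathbf v}\Phi&D_{\mathbf x}\Phi\\0&I\end{pmatrix}=Nd+\operatorname{rank}D_{\mathbf v}\Phi .
$$

The range of $D_{\mathbf v}\Phi$ is the sum of the ranges of the $D_v\phi(v_j,x_j)$. For almost every $\mathbf x$, statement (B) applies to every $x_j$. Reveal $v_1,\dots,v_N$ in turn. Whenever the ranges so far span at most $N-1=n-2$ dimensions, Proposition 9(b) shows that the next one adds a dimension with positive probability.

Thus $\operatorname{rank}D_{\mathbf v}\Phi\ge N$ on a set of positive measure. It follows that $m\ge Nd+N=(n-1)(d+1)$.

**Row three, input-Lipschitz.** It remains to exclude $m=Nd$. Assume this equality, write $\Phi_{\mathbf v}=\Phi(\mathbf v,\cdot)$, and set

$$
B_{\mathbf v}=\{s\in\mathbb R^m:\ h(s)\in U,\ \Phi_{\mathbf v}(h(s))=s\}.
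$$

The relation $s\in B_{\mathbf v}$ is jointly measurable. For almost every $\mathbf v$, statement (A) gives $\Phi_{\mathbf v}(\mathbf x)\in B_{\mathbf v}$ for almost every $\mathbf x$. For such $\mathbf v$, Proposition 8 shows that the Jacobian of $\Phi_{\mathbf v}$ is nonzero on a set of positive measure. By the area formula, the Lebesgue measure $|B_{\mathbf v}|$ is positive.

Let $\mathbf V,\mathbf V'$ be independent copies of $(\eta_1,\dots,\eta_N)$. Then

$$
E\,|B_{\mathbf V}\cap B_{\mathbf V'}|=\int P[s\in B_{\mathbf V}]^2\,ds>0.
$$

The intersection $B_{\mathbf v}\cap B_{\mathbf v'}$ lies in the image under $\Phi_{\mathbf v}$ of the set

$$
\{\mathbf x\in U:\Phi_{\mathbf v}(\mathbf x)=\Phi_{\mathbf v'}(\mathbf x)\}.
$$

Since $\Phi_{\mathbf v}$ maps null sets to null sets, this set has positive measure whenever the intersection does. By Fubini's theorem,

$$
P[\Phi(\mathbf V,\mathbf x)=\Phi(\mathbf V',\mathbf x)]>0
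$$

for a set of $\mathbf x$ of positive measure. For these $\mathbf x$, the law of $\Phi(\mathbf V,\mathbf x)$ has an atom.

On the other hand, (B) and Proposition 9(a) show that $\phi(\eta_1,x_1)$ has no atoms for almost every $\mathbf x$. A sum of independent variables has no atoms if one of its terms has none. This contradiction gives $m\ge(n-1)d+1$. ∎

### A.7 Proof of Proposition 5

Let $L>n$ be an integer. Let $C_1,\dots,C_A$ be the cells of $[0,2]^{d+1}$ formed from the $(L,1/L)$-plateaus. With $z=(u,u+x^1,\dots,u+x^d)$, define

$$
\phi(u,x)=\sum_{a=1}^A(n+1)^a\max\{0,\,1-L^2\operatorname{dist}_\infty(z,C_a)\}.
$$

The distance to a box is a maximum of affine functions, so $\phi$ is a ReLU network. Distinct cells are at distance at least $L^{-2}$, so $\phi=(n+1)^a$ when $z\in C_a$.

Write $L\eta_i=J_i+\vartheta_i$, with integer part $J_i$ and fractional part $\vartheta_i$. These two variables are independent. Let $\mathcal E$ be the event that the $J_i$ are distinct and that each $z(\eta_i,x_i)$ lies in a cell. For every $\mathbf x$,

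$$
P[\mathcal E^c]\le\big(n^2+n(d+1)\big)/L.
$$

On $\mathcal E$, the value $Z_i$ determines the cell of element $i$, and $\sum_jZ_j$ determines the multiset of cells. The cell of element $i$ in turn determines $J_i$ and the grid point

$$
\hat x_i=\frac{\lfloor L\eta_i+Lx_i\rfloor-J_i}{L}=\frac{\lfloor\vartheta_i+Lx_i\rfloor}{L}\in[0,1]^d,
$$

computed coordinatewise. This point is within $1/L$ of $x_i$, and it depends on the noise only through $\vartheta_i$.

For each sequence $\mathbf y$ of $n$ grid points, choose a map $h(\cdot,\mathbf y)$ from the $n$-element subsets of $\{0,\dots,L-1\}$ to $\mathcal Y^n$. Choose it so that the image of the uniform distribution is within $W_1$-distance $\delta_L$ of $\kappa(\mathbf y,\cdot)$. We can arrange that $\delta_L\to0$, uniformly in $\mathbf y$: move the mass to a fine finite net of $\mathcal Y^n$, and round the weights to multiples of $\binom Ln^{-1}$.

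When the $J_i$ are distinct, let $\sigma$ sort them, and set

$$
\hat Y_{\sigma(r)}=h_r\big(\{J_1,\dots,J_n\},(\hat x_{\sigma(1)},\dots,\hat x_{\sigma(n)})\big).
$$

Conditionally on distinctness, on $\sigma$ and on $(\vartheta_i)_i$, the set $\{J_1,\dots,J_n\}$ is uniform. By equivariance, the conditional law of $\hat{\mathbf Y}_n$ is within $\delta_L$ of $\kappa(\hat{\mathbf x},\cdot)$.

On $\mathcal E$, the output $\hat Y_i$ is a function of $(Z_i,\sum_jZ_j)$ that depends on neither $i$ nor $\mathbf x$. This pair ranges over a finite set. So a ReLU network $g$ interpolates the function, and we clip its output to $\mathcal Y$.

By convexity of $W_1$, and because $\mathcal Y^n$ has diameter one, the error at every input is at most

$$
\delta_L+\sup_{|\mathbf x-\mathbf x'|_\infty\le1/L}W_1\big(\kappa(\mathbf x,\cdot),\kappa(\mathbf x',\cdot)\big)+\frac{2\,(n^2+n(d+1))}{L}.
$$

Since $\mathcal X^n$ and $\mathcal Y^n$ are compact, $\kappa$ is uniformly continuous in $W_1$. The bound therefore tends to zero as $L\to\infty$.

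For an invariant kernel, let $h$ take values in $\mathcal Y$ and omit the index $r$. The output on $\mathcal E$ then depends only on $\sum_jZ_j$, and the same estimate applies. ∎
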